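# A REVERSE JENSEN INEQUALITY FOR THE BIAS OF A SMOOTHED EMPIRICAL DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

## 0. Summary.

Smoothing the empirical distribution function by a distribution $W$ produces the bias $F*W-F$. Let $\omega(y)$ be the uniform distance between $F$ and its translate by $y$. By Jensen's inequality the maximal bias is at most the mean of $\omega$ under $W$. We prove that, for all $F$ and $W$ on the line, it is at least one eighth of the mean of $\omega^2$. The exponent cannot be lowered. For unimodal $F$ the best constant is one fourth, and for distribution functions of $d$ variables it is of exact order $1/d$.

This gives a distribution-free, finite-sample form of Yamato's converse theorem, valid also when the smoothing depends on the sample. For a continuous $F$ on the line and non-random smoothing, we further show that asymptotic unbiasedness at two points, determined by $F$, already forces uniform convergence.

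## 1. Introduction.

Let $F_n^*$ be the empirical distribution function of $n$ independent observations from $F$. Yamato [16] studied the estimator

$$F_n=F_n^* * W_n, \tag{1.1}$$

in which $W_n$ is an arbitrary distribution function. We write $e_y$ for the unit mass at $y$, identify a distribution with its distribution function, and denote weak convergence of distributions by an arrow. Yamato proved that, for continuous $F$, the condition $W_n\to e_0$ is sufficient for uniform convergence with probability one. He also proved that it is necessary, by cancelling the characteristic function of $F$ near the origin. That argument concerns one fixed $F$, and it does not say how large the error of a given $W_n$ must be.

With $\|\cdot\|$ the supremum norm, put

$$\beta=\beta(F,W)=\|F*W-F\|,\qquad \omega(y)=\omega_F(y)=\|F(\cdot-y)-F\|.$$

Then $\beta\le\int\omega\,dW$. The bias is an average of the differences $F(x-y)-F(x)$, which may have either sign. Since $W$ is unrestricted, it may be asymmetric, have no moments, and mix many scales in a way adapted to $F$. *How much cancellation can such a $W$ achieve?* We show that it can do no more than square the displacement. On the line,

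$$\frac18\int\omega^2\,dW\ \le\ \beta(F,W)\ \le\ \int\omega\,dW\qquad\text{for all }F\text{ and }W. \tag{1.2}$$

Later work on (1.1) includes the limit theorems of Yukich [17] and van der Vaart [14], in which the smallness of the bias enters as a condition. Chacón and Rodríguez-Casal [4] treated data-driven bandwidths and noted that consistency fails when $F$ has a jump. Zieliński [18] showed that the usual kernel estimators do not converge uniformly over all continuous $F$. Hjort and Walker [8] showed, for smooth densities, that the bandwidth optimal for density estimation takes $F_n$ outside the Kolmogorov bands. Approximation theory supplies lower bounds for the bias, the strong converse inequalities of Ditzian and Ivanov [6], but their constants depend on the approximation method.

The closest relatives of (1.2) are Landau's inequality between $\|F'\|^2$ and $\|F''\|$ and its extension to semigroups by Kallman and Rota [11]. Landau's inequality corresponds, apart from the constant, to $W=(e_h+e_{-h})/2$ with $h\to0$. Gradient estimates of reverse Poincaré type (see [3]) bound

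$$\sup_x\int[F(x-y)-F(x)]^2\,dW(y)$$

by a multiple of $\beta$, and use only the boundedness of $F$. In (1.2) the supremum is inside the integral, so each $y$ has its own worst point $x$. This is a real difference, for the constant then has to grow with the dimension. We are not aware of an earlier inequality of this form.

In section 2 we prove (1.2) and find the best constant for unimodal $F$. The best constant for general $F$ remains undetermined between $1/8$ and $1/4$. In section 3 we treat several dimensions by a different method, which applies to translation-invariant Vapnik–Chervonenkis classes. Section 4 gives the consequences for $F_n$. Section 5 contains the two-point theorem and a converse to Yamato's proposition on quantiles.

## 2. The bias at the ends of a most probable interval.

In this section $F$ and $W$ are distributions on the line, and $B=F*W-F$. For real $l$ let

$$Q(l)=\sup_x\,[F(x+l)-F(x)].$$

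This is Lévy's concentration function for half-open intervals. It is nondecreasing and subadditive, it vanishes for $l\le0$, and $\omega(y)=Q(|y|)$. If $F$ is continuous, then $Q$ is a continuous distribution function and the supremum is attained for each $l>0$. Put

$$\Delta(l,t)=2Q(l)-Q(l+t)-Q(l-t).$$

The first lemma is a maximum principle in two points, of the kind used for moduli of continuity by Andrews and Clutterbuck [1].

**LEMMA 1.** *Let $F$ be continuous, let $l>0$, and let $(a,b]$ be an interval of length $l$ and probability $Q(l)$. Put $D_l(y)=Q(l)-[F(b-y)-F(a-y)]$. Then*

$$\int D_l\,dW=B(a)-B(b)\le2\beta,\qquad D_l(y)\ge\Delta(l,|y|)^+ . \tag{2.1}$$

PROOF. The equality follows from the definition of $B$, and $D_l\ge0$ from the definition of $Q$. Moreover

$$F(b-y)-F(a-y)=[F(b-y)-F(a)]+[F(b)-F(a-y)]-Q(l),$$

which is at most $Q(l-y)+Q(l+y)-Q(l)$. This proves the lemma.

We shall average (2.1) over $l$, using $Q$ itself as the distribution of $l$. A similar identity appears in the work of Deroin, Kleptsyn, Navas and Parwani [5] on random homeomorphisms.

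**LEMMA 2.** *Let $L$ and $L'$ be independent with a continuous distribution function $Q$. For $t>0$ and any $c$,*

$$\int_c^\infty\Delta(l,t)\,dQ(l)=P(L'\le c<L\le L'+t). \tag{2.2}$$

PROOF. We have

$$\int_c^\infty[Q(l)-Q(l-t)]\,dQ(l)=P(L>c,\ 0<L-L'\le t),$$

$$\int_c^\infty[Q(l+t)-Q(l)]\,dQ(l)=P(L'>c,\ 0<L-L'\le t).$$

The second event is contained in the first, and their difference is the event in (2.2).

Recall that $F$ is unimodal if it is convex to the left of some point and concave to the right of it.

**THEOREM 1.** *For all distribution functions $F$ and $W$ on the line,*

$$\int Q(|y|)^2\,dW(y)\le 8\,\|F*W-F\|. \tag{2.3}$$

*If $F$ is unimodal, the constant $8$ can be replaced by $4$.*

PROOF. Let $F_\eta$ be the convolution of $F$ with $N(0,\eta^2)$. Then $\beta(F_\eta,W)\le\beta(F,W)$. Fix $t>0$. As $\eta\to0$,

$$F_\eta(x+t)-F_\eta(x)\to F(x+t)-F(x)$$

for all but countably many $x$. The limit is right continuous in $x$, so $\liminf\omega_{F_\eta}(t)\ge\omega_F(t)$. By Fatou's lemma it is enough to prove both assertions for $F_\eta$, which we now call $F$.

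Given $t>0$, choose $c\in(0,t)$ with $Q(c)=Q(t)/2$. The event in (2.2) contains the event $\{0<L'\le c<L\le t\}$, whose probability is $Q(t)^2/4$. Hence

$$\int_0^\infty\Delta(l,t)^+\,dQ(l)\ge\tfrac14Q(t)^2 .$$

On the other hand, (2.1) gives $\int\Delta(l,|y|)^+dW(y)\le2\beta$ for every $l>0$. Integrating this with respect to $dQ(l)$ and interchanging the integrals, we obtain (2.3).

Now suppose that the original distribution is unimodal. Convolution with a normal law preserves unimodality (Ibragimov [9]). The resulting density $f$ is positive and analytic, so it is strictly monotone on each side of its mode. Its upper level sets are therefore nested intervals, one of each length $l>0$. Let $I_l$ be the half-open version of the one of length $l$. It has the largest probability among all Borel sets of Lebesgue measure $l$, and we use it in Lemma 1.

Let $0<l\le t=|y|$. The interval $I_l-y$ lies in $I_t-y$, so it is disjoint from $I_t$. The union of $I_l-y$ and $I_t$ has measure $l+t$, and hence probability at most $Q(l+t)$. It follows that

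$$D_l(y)\ge Q(l)+Q(t)-Q(l+t).$$

Define $\Gamma(l,t)$ to be the right side when $l\le t$, and to be $\Delta(l,t)$ when $l>t$. Then $D_l(y)\ge\Gamma(l,|y|)^+$ for all $l>0$ and all $y$. Lemma 2 with $c=t$ gives

$$\int_t^\infty\Delta(l,t)\,dQ(l)=\int_0^t[Q(l+t)-Q(t)]\,dQ(l).$$

Consequently

$$\int_0^\infty\Gamma(l,t)\,dQ(l)=\int_0^tQ(l)\,dQ(l)=\tfrac12Q(t)^2 .$$

Integrating $\int\Gamma(l,|y|)^+dW(y)\le2\beta$ with respect to $dQ(l)$ completes the proof.

The upper bound in (1.2) is an equality when $W$ is a unit mass. The next proposition concerns the lower bound.

**PROPOSITION 1.** *The exponent $2$ in (2.3) cannot be lowered, whatever the constant. The constant $4$ is the best possible for unimodal $F$.*

PROOF. If $F$ is normal and $W=(e_h+e_{-h})/2$, then $Q(h)$ is of exact order $h$ as $h\to0$, while $\beta=O(h^2)$. This proves the first assertion.

For the second, take $0<\alpha,\delta<1$ and $F(x)=x^\alpha$ on $[0,1]$. This $F$ is unimodal, and $Q=F$. Let $\nu_0$ have density $\alpha y^{-1-\alpha}$ on $(\delta,1)$, and put $\nu=\nu_0+(e_1+e_{-1})/2$. Then

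$$\int Q(|y|)^2\,d\nu(y)=2-\delta^\alpha .$$

Write $\int[F(x-y)-F(x)]\,d\nu(y)=G(x)-H(x)$, where

$$G(x)=\tfrac12[F(x+1)+F(x-1)]-F(x),\qquad H(x)=\int[F(x)-F(x-y)]\,d\nu_0(y).$$

Everywhere $G\le1/2$ and $H\ge0$. For $x\le0$ we have $G\ge0$ and $H=0$. For $x>0$ we have $G(x)\ge1/2-F(x)$ and

$$H(x)\le\int_{z<x}\big((x-z)^{-\alpha}-1\big)^+dF(z)\le\kappa-F(x),\qquad \kappa=\frac{\pi\alpha}{\sin\pi\alpha}>1 .$$

The last step is an equality for $x\le1$, by the beta integral. For $x>1$ the integral is at most its value at $x=1$. Thus $\|G-H\|\le\kappa-1/2$.

Let $W$ be $\nu$ divided by its total mass. Then

$$\frac{\int\omega^2\,dW}{\beta(F,W)}\ge\frac{2-\delta^\alpha}{\kappa-1/2},$$

and the right side tends to $4$ when first $\delta\to0$ and then $\alpha\to0$.

## 3. Several dimensions.

Let $\mathcal A$ be a class of Borel sets in $\mathbb R^d$, and let $v\ge1$ be an integer. We assume the following.

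(a) $\mathcal A$ is closed under translations.

(b) There is a countable subclass $\mathcal A_0$ such that every member of $\mathcal A$ is the pointwise limit, in the sense of indicators, of a sequence from $\mathcal A_0$.

(c) No $v+1$ members of $\mathcal A$ are independent. Here sets are called independent if every pattern of membership in them is realized by some point.

Condition (c) bounds the dual Vapnik–Chervonenkis dimension (Assouad [2]). The orthants $(-\infty,x]$ satisfy (a)–(c) with $v=d$. Indeed, the intersection of $d+1$ orthants is already the intersection of $d$ of them, and the remaining orthant contains it. The closed half-spaces also satisfy (a)–(c) with $v=d$.

For a finite signed measure $\sigma$ put

$$\|\sigma\|=\sup_{A\in\mathcal A}|\sigma(A)|,\qquad \omega_\sigma(y)=\|\sigma*e_y-\sigma\|.$$

For orthants this agrees with the notation of section 1. By (b) the supremum may be taken over $\mathcal A_0$. By (a), convolution with a probability measure increases neither $\|\sigma\|$ nor $\omega_\sigma$. The letter $C$ will denote absolute constants, not always the same.

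We use two known results.

*Haussler's bound* [7]. Let $\lambda$ be a probability measure and $0<\varepsilon\le1$. A class of measurable sets of Vapnik–Chervonenkis dimension at most $v$ can be covered by $e(v+1)(2e/\varepsilon)^v$ balls of radius $\varepsilon$ in the distance $\lambda(E\triangle E')$.

*Dudley's bound* [15, Corollary 2.2.8]. Let $T\subset\mathbb R^k$ lie in a Euclidean ball of radius $r$, let $N(T,s)$ be its covering numbers, and let $\epsilon_j$ be independent random signs. Then

$$E\sup_{t\in T}\sum_j\epsilon_jt_j\le C\int_0^r\sqrt{\log N(T,s)}\,ds .$$

**LEMMA 3.** *Let $\sigma=\mu_1-\mu_2$, where $\mu_1,\mu_2$ are measures of mass at most one, and suppose that $\|\sigma\|\le\delta$ with $0<\delta\le1$. Let $Y_1,\dots,Y_k$ be independent random vectors, let $(Y_j')$ be an independent copy of $(Y_j)$, and let $R$ be the law of $S=\sum Y_j$. Then*

$$\sum_{j=1}^kE\,\omega_{\sigma*R}(Y_j-Y_j')^2\le Cv\,\delta^2\log(e/\delta). \tag{3.1}$$

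PROOF. We may assume $\sigma\ne0$. Let $\sigma_j$ be the convolution of $\sigma$ with the law of $S-Y_j$, so that $\omega_{\sigma*R}\le\omega_{\sigma_j}$. Fix a finite ordered subclass $\mathcal A_1$ of $\mathcal A_0$. Let $A_j$ be its first member maximizing $|\sigma_j(A-Y_j)-\sigma_j(A-Y_j')|$, and put

$$c_j=\sigma_j(A_j-Y_j)-\sigma_j(A_j-Y_j'),\qquad M=\sum_jEc_j^2 .$$

As $\mathcal A_1$ increases to $\mathcal A_0$, $|c_j|$ increases to $\omega_{\sigma_j}(Y_j-Y_j')$. It therefore suffices to bound $M$ by the right side of (3.1).

Interchanging $Y_j$ and $Y_j'$ leaves $A_j$ unchanged and reverses the sign of $c_j$. Also $S-Y_j$ is independent of $(Y_j,Y_j')$. Hence

$$Ec_j^2=2E\,c_j\,\sigma_j(A_j-Y_j)=2E\,c_j\,\sigma(A_j-S).$$

The pairs $(c_j,A_j)$ are independent, and each has the same law as $(-c_j,A_j)$. With independent signs $\epsilon_j$ we obtain

$$M=2E\sum_jc_j\,\sigma(A_j-S)\le2E\sup_{z\in\mathbb R^d}\sum_j\epsilon_jc_j\,\sigma(A_j-z). \tag{3.2}$$

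The supremum is measurable, since it is continuous in $(c_j)$ and the $A_j$ take finitely many values.

Condition on the pairs $(c_j,A_j)$, and suppose that $|c|=(\sum c_j^2)^{1/2}>0$. Let $t(z)$ be the vector with coordinates $c_j\sigma(A_j-z)$, and let $T$ be the set of these vectors. Then $T$ lies in the ball of radius $\delta|c|$ about the origin.

On $\{1,\dots,k\}\times\mathbb R^d$ let $\lambda$ be the product of the weights $c_j^2/|c|^2$ and the normalized measure $\mu_1+\mu_2$. Put

$$E_z=\{(j,x):x+z\in A_j\}.$$

The number $|\sigma(A_j-z)-\sigma(A_j-z')|$ is at most the $(\mu_1+\mu_2)$-measure of $(A_j-z)\triangle(A_j-z')$, which is at most $2$. Therefore

$$|t(z)-t(z')|^2\le4|c|^2\,\lambda(E_z\triangle E_{z'}).$$

If the sets $E_z$ shattered $v+1$ points $(j_i,x_i)$, then the sets $A_{j_i}-x_i$ would be independent, contrary to (a) and (c). Haussler's bound thus gives

$$\log N(T,\eta|c|)\le Cv\log(e/\eta),\qquad 0<\eta\le1 .$$

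By Dudley's bound, the conditional expectation of the supremum in (3.2) is at most

$$C\sqrt v\,|c|\int_0^\delta\sqrt{\log(e/\eta)}\,d\eta\le C\sqrt v\,|c|\,\delta\sqrt{\log(e/\delta)} .$$

Since $E|c|\le\sqrt M<\infty$, the lemma follows.

**THEOREM 2.** *Under (a)–(c), all probability measures $\mu$ and $W$ on $\mathbb R^d$ satisfy*

$$\int\|\mu*e_y-\mu\|^2\,dW(y)\le Cv\,\|\mu*W-\mu\| ,$$

*where $C$ is an absolute constant.*

PROOF. Let $Y,Y'$ be independent with law $W$. The expression

$$p(\sigma)=\{E\,\omega_\sigma(Y-Y')^2\}^{1/2}$$

is a seminorm, and $p(\sigma)\le2\|\sigma\|$. Write $W^k$ for the $k$-th convolution power. For $\sigma$ as in Lemma 3,

$$p(\sigma*W^k)\le C\sqrt{v/k}\;\delta\sqrt{\log(e/\delta)} . \tag{3.3}$$

Take any $b\in(0,1]$ with $b\ge\|\mu*W-\mu\|$, and define the integer $m\ge0$ by $2^m\le1/b<2^{m+1}$. We use the dyadic decomposition familiar from inverse theorems of approximation theory,

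$$\mu=(\mu-\mu*W)+\sum_{i=0}^{m-1}\big(\mu-\mu*W^{2^i}\big)*W^{2^i}+\mu*W^{2^m}.$$

By the triangle inequality, $\|\mu-\mu*W^{2^i}\|\le2^ib\le2^{i-m}$. Apply (3.3) to the $i$-th summand with $\delta=2^{i-m}$, and to the last term with $\delta=1$. This gives

$$p(\mu)\le2b+C\sqrt v\;2^{-m/2}\sum_{r=0}^m2^{-r/2}\sqrt{1+r}\le C\sqrt{vb}.$$

Finally,

$$\omega_\mu(y)\le\|\mu*e_y-\mu*W\|+b\le E\,\omega_\mu(y-Y')+b .$$

Hence $\{E\,\omega_\mu(Y)^2\}^{1/2}\le p(\mu)+b\le C\sqrt{vb}$. Letting $b$ decrease to $\|\mu*W-\mu\|$ proves the theorem.

Let $K_d$ be the least constant such that $\int\omega_F^2\,dW\le K_d\,\beta(F,W)$ for all distribution functions $F$ and $W$ of $d$ variables. Section 2 shows that $4\le K_1\le8$.

**PROPOSITION 2.** *For every $d$ we have $d/2\le K_d\le Cd$.*

PROOF. The upper bound is Theorem 2 for orthants. For the lower bound, put $t_j=e^{-x_j}$, $s=\sum t_j$ and $F(x)=e^{-s}$. This is a product of Gumbel distribution functions, and its third derivatives are bounded. We have $\|\partial_jF\|=1/e$ and

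$$\Big|\sum_j\partial_j^2F\Big|=\Big|\sum_j(t_j^2-t_j)\Big|e^{-s}\le\max(s,s^2)e^{-s}\le4/e^2 .$$

Let $W$ be uniform on the $2d$ points of the coordinate axes at distance $h$ from the origin. As $h\to0$, Taylor's formula gives

$$\int\omega^2dW=\frac{h^2}{e^2}+O(h^3),\qquad \beta\le\frac{2h^2}{e^2d}+O(h^3).$$

Thus $K_d\ge d/2$.

REMARK. Take $\sigma=e_0$ in Lemma 3, and let $\mathcal A$ consist of the half-lines $(-\infty,x]$. The supremum in (3.2) is then at most the largest partial sum of the $\epsilon_jc_j$ in a suitable order, the empty sum included. By Lévy's inequality its conditional mean is at most $|c|$, so $M\le2\sqrt M$. Hence the concentration function $Q_S$ of any sum of independent real variables satisfies

$$\sum_jE\,Q_S(|Y_j-Y_j'|)^2\le4 .$$

Keeping only the contribution of $|Y_j-Y_j'|\ge\tau$ gives

$$Q_S(\tau)^2\sum_jP(|Y_j-Y_j'|\ge\tau)\le4,$$

which is a form of the Kolmogorov–Rogozin inequality [12], [13]. A sharp version at a single scale is due to Juškevičius [10].

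## 4. Uniform convergence.

We return to the estimator (1.1), now in $d$ variables, and put $\rho_n=\|F_n^*-F\|$. Recall that $\rho_n\to0$ with probability one, and that $E\rho_n\to0$ uniformly in $F$ for fixed $d$ (see [15]).

**THEOREM 3.** *Let $F$ be any distribution function of $d$ variables, and allow $W_n$ to depend on the sample. For every $n$ and every sample,*

$$\frac1{K_d}\int\omega_F^2\,dW_n-\rho_n\ \le\ \|F_n-F\|\ \le\ \int\omega_F\,dW_n+\rho_n . \tag{4.1}$$

*Consequently $\|F_n-F\|\to0$ with probability one if and only if $\int\omega_F\,dW_n\to0$ with probability one. If the $W_n$ are non-random, then for any family $\mathcal F$ of distribution functions of $d$ variables,*

$$\sup_{F\in\mathcal F}E\|F_n-F\|\to0\quad\text{if and only if}\quad\sup_{F\in\mathcal F}\int\omega_F\,dW_n\to0 .$$

PROOF. We have

$$\|F_n-F*W_n\|=\|(F_n^*-F)*W_n\|\le\rho_n .$$

So $\|F_n-F\|$ differs from $\beta(F,W_n)$ by at most $\rho_n$. The definition of $K_d$ and Jensen's inequality give (4.1). Both equivalences follow from (4.1), because $(\int\omega_F\,dW_n)^2\le\int\omega_F^2\,dW_n$.

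On the line, $Q(t)$ is positive for $t>0$, and it decreases to the largest jump of $F$ as $t\downarrow0$. For continuous $F$ the criterion is therefore Yamato's condition $W_n\to e_0$. For discontinuous $F$ it is $W_n(\{0\})\to1$.

Inequality (4.1) also limits the bandwidth, with no smoothness or moment assumption. Let $d=1$ and $W_n(x)=V(x/h_n)$, where $V\ne e_0$ is any distribution function and $h_n>0$ may depend on the sample. Choose a positive integer $r$ such that $\theta=V\{|y|\ge1/r\}>0$. Since $Q(h)\le rQ(h/r)$, we get

$$Q(h_n)^2\le\frac{8r^2}{\theta}\big(\|F_n-F\|+\rho_n\big).$$

Thus $\|F_n-F\|=O_P(n^{-1/2})$ is possible only if $Q(h_n)=O_P(n^{-1/4})$. The normal example in Proposition 1, with $h_n=n^{-1/4}$, attains this order.

## 5. Two points and two quantiles.

Lemma 1 uses the bias at only two points. For the qualitative converse, one such pair is enough.

Let $F$ be continuous on the line, and let $0<q<1$. Let $l$ be the least number with $Q(l)=q$. The left ends of the intervals of length $l$ and probability $q$ form a non-empty compact set. Let $a$ be its largest element, and put $b=a+l$. As in [16], let $F_n^{-1}(u)=\sup\{x:F_n(x)<u\}$.

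**THEOREM 4.** *For continuous $F$ on the line and non-random $W_n$, the following are equivalent.*

(i) $W_n\to e_0$.

(ii) *$\|F_n-F\|\to0$ with probability one.*

(iii) *$EF_n(a)\to F(a)$ and $EF_n(b)\to F(b)$.*

*If $F$ is also strictly increasing on the whole line, they are equivalent to*

(iv) *$F_n^{-1}(F(a))\to a$ and $F_n^{-1}(F(b))\to b$ in probability.*

PROOF. Condition (i) implies (ii) by Theorem 3, and (ii) implies (iii) by bounded convergence.

Assume (iii). By Lemma 1, $\int D_l\,dW_n\to0$. The function $D_l$ is continuous and nonnegative, and it tends to $q$ at $\pm\infty$. Hence $\{W_n\}$ is tight, and every weak limit point $W$ is carried by the zeros of $D_l$. By the choice of $a$, these zeros lie in $[0,\infty)$. The convergence at $b$ gives

$$\int[F(b)-F(b-y)]\,dW(y)=0 .$$

The integrand is positive for $y>0$, since otherwise $(a,b-y]$ would be a shorter interval of probability $q$. Thus $W=e_0$, which proves (i).

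Now let $F$ be strictly increasing. Then (i) implies (iv) by [16, Proposition 2]. Assume (iv), and put $G_n=F*W_n=EF_n$. For each $\varepsilon>0$, with probability tending to one,

$$F_n(a-\varepsilon)<F(a)\le F_n(a+\varepsilon).$$

We also have $\|F_n-G_n\|\le\rho_n$ and $|G_n(a\pm\varepsilon)-G_n(a)|\le Q(\varepsilon)$. Since $G_n$ is non-random,

$$\limsup_n|G_n(a)-F(a)|\le Q(\varepsilon).$$

Let $\varepsilon\to0$ and argue in the same way at $b$. This gives (iii) and completes the proof.

One point never suffices in (iii). If $0<F(x)<1$, a suitable mixture $W$ of two distant unit masses has $F*W(x)=F(x)$. If $F(x)$ is $0$ or $1$, a translation has this property.

For a normal population and $q=1/2$, the points $a$ and $b$ are the quartiles. Consistency of the two smoothed quartiles is then equivalent to uniform convergence of the whole estimator. The smoothed median, by contrast, is consistent under any fixed symmetric $W$.
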